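# A short proof of the PSPACE-hardness of simulating neural circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural circuit is a network of Boolean threshold neurons, possibly with cycles, that update simultaneously. The simulation problem asks whether a single pulse at an input neuron ever causes an output neuron to fire. Sharma and Srivastava proved that this problem is PSPACE-complete, even if every neuron has at most 6 connections and all weights and thresholds are integers of absolute value at most 2.

We give a short proof with the same bounds. A configuration of a Turing machine travels around a ring of layers, and each layer tries one transition at one tape cell. Trying a transition takes three threshold neurons, and the rest of the layer copies its input. Both bounds can be read off from these three neurons.

## 1 Introduction

### 1.1 Background

Experiments that silence chosen neurons raise two algorithmic questions: which neurons are necessary for a behavior, and which sets of neurons suffice for it? Ramaswamy [8] formalized these questions using *vital sets* and *degenerate circuits*, and proved NP-hardness results. Sharma and Srivastava [10] strengthened several of these results to PSPACE-hardness. They did so by showing that it is already hard to decide whether the unperturbed circuit ever stimulates its output.

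### 1.2 Our contributions

We give a new proof of their main theorem. The definitions are in Section 2.

**Theorem 1.1** (Sharma and Srivastava [10]). *Neural-Circuit-Simulation is PSPACE-complete, even for circuits of maximum degree at most 6 whose weights and thresholds are integers of absolute value at most 2.*

The obstacle to simulating a Turing machine directly is the degree bound, since many transitions may read the same cell or lead to the same state. We therefore let the transitions take turns, in an arbitrary cyclic order, with one layer of neurons for each turn. A transition that does not apply does nothing.

A lap of the ring may advance the machine by one step or by many. The number is irrelevant, because the question is only whether the machine ever accepts. Each turn involves just three bits, so every neuron has at most three incoming and three outgoing edges.

### 1.3 Related work

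The proof in [10] starts from quantified Boolean formulas. It builds a binary counter, delay lines, a clause evaluator and memory gadgets for the quantifiers, and determines their exact firing times by two long inductions.

Without the degree and weight restrictions, it is classical that recurrent threshold networks can simulate space-bounded machines; see the survey of Šíma and Orponen [11]. Barrett et al. [1] study reachability in threshold systems whose nodes update in a fixed sequential order.

The closest earlier argument, and the simplest route to Theorem 1.1 that we know of, is in Goles, Montealegre, Salo and Törmä [4, Lemmas 3 and 9]. They take a Boolean circuit for the whole next-configuration map of a machine. They make it monotone, reduce its fan-in and fan-out to two, arrange it in synchronous layers, and close the layers into a ring. The degree reduction and the layering are quoted from work on the circuit value problem (see [5]). Their conclusion has monotone gates and degree 4, but allows an arbitrary initial state. Iterated circuits of this kind are also the starting point of [3].

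Monotonicity is not needed for Theorem 1.1. Even so, that route still requires the next-configuration circuit, the degree reduction, the layering, and an additional gadget that loads the initial state from one pulse. Our proof uses none of these four constructions.

We keep one idea from [4]: a ring in which one layer carries the data while the others are zero. Describing a machine by one guarded operation for each state, cell and symbol is also a known idea, used for Petri nets [6] and for planning [2]. Our contribution is the observation that, on a binary tape, each such operation is already a single threshold layer within the required bounds. The operations can therefore be placed on the ring as they are.

## 2 Preliminaries

We write $[P]$ for the bit that is $1$ exactly when $P$ holds. The neurons below are of the type introduced by McCulloch and Pitts [7], and the conventions follow [10].

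**Definition 2.1 (Threshold neural circuits).** A *threshold neural circuit* is a directed graph $(V,E)$ whose vertices are called *neurons*. It has an input neuron $I$ with no incoming edges and an output neuron $O$ with no outgoing edges. A neuron $v$ with parents $u_1,\dots,u_k$ has integer weights $w_1,\dots,w_k$ and an integer threshold $\theta$, and evolves by

$$v(t+1)=[\,w_1u_1(t)+\dots+w_ku_k(t)\ge\theta\,].$$

We abbreviate this to $v\leftarrow[w_1u_1+\dots+w_ku_k\ge\theta]$. If $v\leftarrow[u\ge1]$, we say that $v$ *copies* $u$. The *degree* of a neuron is its in-degree plus its out-degree.

**Definition 2.2 (Non-trivial circuits).** Start with $I(0)=1$ and every other neuron at $0$. The circuit is *non-trivial* if $O(t)=1$ for some $t$.

### 2.1 The problems

**Problem 1 (Neural-Circuit-Simulation).**

**INPUT:** A threshold neural circuit, with weights and thresholds from a fixed finite set.

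**OUTPUT:** YES if and only if the circuit is non-trivial.

Our source problem is the definition of PSPACE in a convenient form. A *machine* $M$ has a finite state set $Q$, two distinct states $q_0,q_{\rm acc}\in Q$, and a partial transition function

$$\delta:(Q\setminus\{q_{\rm acc}\})\times\{0,1\}\to Q\times\{0,1\}\times\{-1,+1\}.$$

It runs on tape cells $1,\dots,s$, all initially $0$, starting in state $q_0$ at cell $1$. Suppose it is in state $q$ at cell $i$ and reads $a$. If $\delta(q,a)=(q',b,d)$ and $1\le i+d\le s$, it writes $b$, enters state $q'$ and moves to cell $i+d$. Otherwise it halts. It *accepts* if it reaches state $q_{\rm acc}$ at cell $1$.

**Problem 2 (Bounded-Tape-Acceptance).**

**INPUT:** A machine $M$ and a positive integer $s$ in unary.

**OUTPUT:** YES if and only if $M$ accepts on $s$ cells.

**Proposition 2.1** (standard). *Bounded-Tape-Acceptance is PSPACE-hard.*

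*Proof.* Fix a language in PSPACE and a deterministic machine that decides it in polynomial space on one right-infinite tape. We may assume that the head moves at every step and returns to the first cell to accept. Given a word $z$, add $O(|z|)$ states that first write $z$ on the blank tape and return to the first cell.

Now use the usual block coding [9]: represent each symbol by a fixed number of bits, with the blank represented by zeros. To perform a step, read the current block into the finite control, overwrite it, and walk to the start of the appropriate adjacent block. This multiplies the number of states and the space bound by constants. Take $s$ to be the resulting space bound. ∎

## 3 Computational hardness of simulation

Fix an instance $(M,s)$. The *code* of a configuration is a vector of $n=(|Q|+1)s$ bits:

- for each cell $i$, a bit $x_i$ equal to the content of that cell;
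- for each state $q$ and cell $i$, a bit $h_{q,i}$ that is $1$ exactly when the machine is in state $q$ at cell $i$.

We call $h_{q_0,1}$ the *start bit* and $h_{q_{\rm acc},1}$ the *accept bit*. In the code of the initial configuration, only the start bit is $1$.

### 3.1 The rule gadget

A *rule* is a triple $r=(q,i,a)$ such that $\delta(q,a)=(q',b,d)$ is defined and $i,i+d\in\{1,\dots,s\}$. It *applies* to a configuration if the machine is in state $q$ at cell $i$ and reads $a$. Thus a configuration is halting exactly when no rule applies to it.

Given $r$, put $h=h_{q,i}$, $g=h_{q',i+d}$ and $x=x_i$. These are three different bits, since $d\ne0$. Define $F_r:\{0,1\}^n\to\{0,1\}^n$ by copying all other bits and updating these three simultaneously:

| | new $h$ | new $g$ | new $x$ |
|---|---|---|---|
| if $a=0$ | $[h+x\ge2]$ | $[2g+h-x\ge1]$ | $[x+bh\ge1]$ |
| if $a=1$ | $[h-x\ge1]$ | $[2g+h+x\ge2]$ | $[x+(b-1)h\ge1]$ |

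Here $a,b\in\{0,1\}$ are constants of the rule, so every entry is a threshold function of $h,g,x$.

**Lemma 3.1.** *The map $F_r$ fixes the zero vector. It sends the code of a configuration to the code of its successor if $r$ applies, and fixes the code otherwise.*

*Proof.* In both rows, the new $h$ is $h\wedge[x\ne a]$ and the new $g$ is $g\vee(h\wedge[x=a])$. The new $x$ equals $x$ if $h=0$ or $a=b$. In the remaining case it equals $b$, which differs from $x$ only when $x=a$. Hence $F_r$ executes the instruction

$$\text{if } h=1 \text{ and } x=a, \text{ then set } (h,g,x):=(0,1,b).$$

The test fails on the zero vector. On a code, it succeeds exactly when $r$ applies, and the assignment is then one step of $M$. ∎

### 3.2 The reduction

**Theorem 3.2.** *Neural-Circuit-Simulation is PSPACE-hard for circuits in which every neuron has in-degree at most 3 and out-degree at most 3, and all weights and thresholds lie in $\{-1,0,1,2\}$.*

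*Proof.* We reduce from Bounded-Tape-Acceptance. List the rules in any order as $r_1,\dots,r_m$, where $m\le2|Q|s$.

**Construction.** The circuit consists of $I$, $O$ and layers $L_0,\dots,L_m$. Each layer has one neuron for each of the $n$ bits. The layers form a ring:

$$L_j\leftarrow F_{r_j}(L_{j-1})\quad(1\le j\le m),\qquad L_0\leftarrow L_m.$$

There is one exception: the start bit of $L_0$ computes $[u+I\ge1]$, where $u$ is the start bit of $L_m$. The neuron $O$ copies the accept bit of $L_m$. The neuron $I$ has no parents and has threshold $1$, so $I(t)=0$ for $t\ge1$.

**Size, weights and degree.** The circuit has $(m+1)n+2$ neurons and can be written down in polynomial time. Every weight and threshold displayed above lies in $\{-1,0,1,2\}$.

In each $F_r$, the three special bits depend only on one another, and every other bit depends only on itself. The remaining connections give each neuron of $L_0$ at most two parents, each neuron of $L_m$ at most two children, and $I$ and $O$ one edge each. So all in-degrees and out-degrees are at most 3.

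**Invariant.** *At time $t+1$, for every $t\ge0$, the layer with index $t \bmod (m+1)$ holds the code of a configuration in the run of $M$, and all other layers are zero.*

At time $1$, the only neuron equal to $1$ is the start bit of $L_0$, so $L_0$ holds the initial configuration. From then on $I=0$. By Lemma 3.1, a zero layer passes zero to the next layer. The one nonzero layer passes on its configuration, advanced by one step if the next layer has a rule that applies, and unchanged otherwise. This proves the invariant by induction.

**Correctness.** If $O$ ever equals $1$, then the accept bit of $L_m$ was $1$ at the previous time. By the invariant, $M$ accepts.

Conversely, suppose that $M$ accepts after $T$ steps. A lap that starts with a non-halting configuration advances it at least once. Otherwise every rule would have been tried on that same configuration, and none would have applied. So after at most $T$ laps, the ring carries the accepting configuration. No rule applies to it, so it reaches $L_m$ unchanged, and $O$ becomes $1$. ∎

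The matching upper bound is the usual one, as in [10].

**Proposition 3.3.** *Neural-Circuit-Simulation belongs to PSPACE.*

*Proof.* The dynamics is deterministic and has $2^{|V|}$ states, so every state that is ever visited is visited within $2^{|V|}$ steps. Run the circuit for that long and watch $O$. This needs space only for two consecutive states, a counter of $|V|+1$ bits, and one weighted sum. ∎

Theorem 3.2 and Proposition 3.3 together prove Theorem 1.1.

## 4 Corollaries for degenerate circuits and vital sets

The deductions in [10] about the following decision problems carry over to the ring. To *silence* a neuron is to hold it at $0$ forever. A set $N\supseteq\{I,O\}$ is a *degenerate circuit* if silencing $V\setminus N$ does not change whether the circuit is non-trivial. A neuron other than $I$ and $O$ is *vital* if it belongs to every degenerate circuit.

**Corollary 4.1** ([10]). *For threshold neural circuits with the bounds of Theorem 3.2, each of the following is PSPACE-hard to decide:*

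1. *whether there is a degenerate circuit of size 2;*
2. *whether some inclusion-minimal degenerate circuit has size at least 3;*
3. *whether the minimum size of a degenerate circuit is at least 3;*
4. *whether there is a vital neuron.*

*Proof.* In the circuit of Theorem 3.2, silencing the accept bit of $L_m$ keeps $O$ at $0$. If $M$ accepts, this neuron is therefore vital, so the first answer is NO and the other three are YES. If $M$ does not accept, then $\{I,O\}$ is a degenerate circuit contained in all the others, and all four answers are reversed. For the first problem, we use that PSPACE is closed under complement. ∎

## References

[1] C. L. Barrett, H. B. Hunt III, M. V. Marathe, S. S. Ravi, D. J. Rosenkrantz and R. E. Stearns. Reachability problems for sequential dynamical systems with threshold functions. *Theoretical Computer Science* 295 (2003), 41–64.

[2] T. Bylander. The computational complexity of propositional STRIPS planning. *Artificial Intelligence* 69 (1994), 165–204.

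[3] E. Goles, P. Montealegre and M. Ríos Wilson. On the effects of firing memory in the dynamics of conjunctive networks. arXiv:1901.09789, 2019.

[4] E. Goles, P. Montealegre, V. Salo and I. Törmä. PSPACE-completeness of majority automata networks. *Theoretical Computer Science* 609 (2016), 118–128. Lemma numbers refer to arXiv:1501.03992.

[5] R. Greenlaw, H. J. Hoover and W. L. Ruzzo. *Limits to Parallel Computation: P-Completeness Theory.* Oxford University Press, 1995.

[6] N. D. Jones, L. H. Landweber and Y. E. Lien. Complexity of some problems in Petri nets. *Theoretical Computer Science* 4 (1977), 277–299.

[7] W. S. McCulloch and W. Pitts. A logical calculus of the ideas immanent in nervous activity. *Bulletin of Mathematical Biophysics* 5 (1943), 115–133.

[8] V. Ramaswamy. An algorithmic barrier to neural circuit understanding. bioRxiv, 2019.

[9] C. E. Shannon. A universal Turing machine with two internal states. In *Automata Studies*, Princeton University Press, 1956, 157–165.

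[10] V. S. Sharma and P. Srivastava. The PSPACE-hardness of understanding neural circuits. arXiv:2006.08266, 2020.

[11] J. Šíma and P. Orponen. General-purpose computation with neural networks: a survey of complexity theoretic results. *Neural Computation* 15 (2003), 2727–2778.
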